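\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ADV}{\mathtt{ADV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gl}{\textsf{G-lin}}
\newcommand{\Gf}{\textsf{G-fin}}
\newcommand{\Dl}{\textsf{D-lin}}
\newcommand{\Df}{\textsf{D-fin}}

\title{On the Quadratic Gap Between One Score and Many\\ in Stability Bounds for Membership Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sebag et al.\ (2025) compare private GANs and diffusion models through a bound of $2\gamma$ on the advantage of a fixed membership inference attack, where $\gamma$ is the stability of the attack score times its maximal density. We determine how far this guarantee extends to attackers who tune $d$ parameters after querying the model. If the model exposes one score, such as a discriminator logit, the governing quantity becomes $\gamma d^{1/4}$ for tests that are affine in $d$ real parameters, and $\gamma d^{1/2}$ for arbitrary families of $2^d$ tests. If it exposes many scores, such as denoising errors at several noise levels, these quantities become $\gamma d^{1/2}$ and $\gamma d$. All four exponents are optimal, and differential privacy with a fixed budget lowers none of them. In particular, tuning the weights of $K$ noise levels within a factor of two can raise the advantage from $2\gamma$ to order $\gamma\sqrt K$, even with $K^{100}$ training records. The lower bounds come from one construction based on parity checks.
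\end{abstract}

\section{Introduction}

A membership inference attack (MIA) computes a score from a trained model and uses it to guess whether a record was in the training set. Theorem~1 of Sebag et al.~\cite{sebag} gives a simple guarantee against such attacks. If removing a record moves the score by at most $\beta$, and the score has density at most $Q$, then a threshold attack has advantage at most $2\gamma$, where $\gamma=Q\beta$. They apply this theorem to GANs and to diffusion models, and attribute the higher leakage of the latter to larger constants.

The theorem concerns an attack that is fixed before training. An attacker can do more by first querying the model on public data. Against a discriminator, it can calibrate the logit record by record. Against a denoiser, it can also choose how to weight the noise levels. Suppose that every candidate attack satisfies the hypotheses of the theorem. \emph{How much can be gained by choosing among them afterwards?}

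With $d$ parameters and $m$ training records, ordinary overfitting contributes about $\sqrt{d/m}$, so one might hope for a bound close to $\gamma+\sqrt{d/m}$. We show that no such bound holds. The factor $\gamma$ must be multiplied by a power of $d$, and Table~\ref{tab} gives the exact power in four settings. The factor for many scores is the square of the factor for one score. The worst-case guarantees for the two kinds of access therefore differ even at equal privacy budget, equal $\gamma$ and equal $d$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Access & Affine in $d$ parameters & Any $2^d$ tests\\
\midrule
One score (GAN logit) & $\gamma\, d^{1/4}$ & $\gamma\, d^{1/2}$\\
Many scores (denoising errors) & $\gamma\, d^{1/2}$ & $\gamma\, d$\\
\bottomrule
\end{tabular}
\caption{The quantity that replaces $\gamma$ for tuned attacks (Corollary~\ref{cor}).}
\label{tab}
\end{table}

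Our examples place each possible record in many parity checks, with few checks shared by any two records. The scores are stable, yet they reveal membership to anyone who knows the values of the checks, and public queries supply enough of that knowledge. Reed--Solomon designs give the first column of the table, at every polynomial sample size. The second column uses checks of low rank over $\F_2$, which come from locally correctable codes of high rate.

\section{Background and Related Work}

\paragraph{Notations.}
The training set $D=(X_1,\dots,X_m)$ is drawn i.i.d.\ from $\mathcal P$, the record $X\sim\mathcal P$ is fresh, and $\E_X$ averages over $X$ alone. We write $D^{\setminus i}$ for $D$ without its $i$-th record. A learner may use a random seed, independent of the data. As in~\cite{sebag}, runs on neighboring datasets share the seed. Logarithms are natural unless a base is shown.

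\subsection{Differential Privacy}

A learner is $\varepsilon$-DP if removing a record changes the probability of every set of outputs by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Swapping a record then costs $2\varepsilon$. Throughout,
\[
\kappa=\frac{e^\varepsilon-1}{e^\varepsilon+1}.
\]
This is the largest total variation distance that $\varepsilon$-DP allows between the outputs on $D$ and on $D^{\setminus i}$.

\subsection{Membership Inference Attacks}

\begin{definition}[Advantage of a tuned attack]
A \emph{test} $A$ assigns to a model and a record $x$ the probability $A(x)\in[0,1]$ of declaring $x$ a member. Let
\[
\gap(A)=\frac1m\sum_{i=1}^m A(X_i)-\E_X A(X).
\]
An attacker fixes a family $\mathcal A$ of tests before training and picks $\hat A\in\mathcal A$ afterwards. Its advantage is $\ADV=\E\gap(\hat A)$.
\end{definition}

For a single test this is the advantage of Yeom et al.~\cite{yeom}, which is the one used in~\cite{sebag}. Richer families are common in practice. Carlini et al.~\cite{carlini} calibrate scores per record, and Bertran et al.~\cite{bertran} fit such a calibration to the scores of the target model on public data. Recent attacks on diffusion models combine several noise levels~\cite{joseph,mahyar}.

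\subsection{Algorithmic Stability}

\begin{definition}[Score stability, after~\cite{be}]
A score $s_D(x)$ is \emph{$\beta$-stable} if $|s_D(x)-s_{D^{\setminus i}}(x)|\le\beta$ for every seed and all $D,i,x$. It \emph{has density at most $Q$} if $s_D(X)$ does for every seed and every $D$.
\end{definition}

Our $\beta$ is the product $L_s\beta$ of~\cite{sebag}, and $\gamma$ always denotes an upper bound on $Q\beta$. Resampling $X_i$ makes the model independent of $X_i$ and moves its score by at most $2\beta$. This gives their bound $\ADV\le2\gamma$ for a fixed threshold.

For a single stable loss, generalization is well understood. Following~\cite{fv18,fv19,bkz}, Nguyen-Cung and Nguyen~\cite{nn} proved that stability contributes $O(\beta\log(1/\delta))$ at confidence $1-\delta$, and they later studied concentration in Hilbert space~\cite{nn2}. Dewasurendra~\cite{dew} showed that this tail is sharp. Foster et al.~\cite{foster} introduced a general framework for stable families of hypotheses. A union bound over $2^d$ smoothed tests in~\cite{nn} gives the exponent $1$, and we claim no novelty for that upper bound. Our upper bound for linear reweighting is a short combination of known tools. To our knowledge, the two upper bounds for one score and the four private examples are new.

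We borrow several ideas. The second moment computation in Appendix~\ref{app:lin} follows~\cite{rw,fv18}. Bounding a maximum through a private selection is the method of~\cite{bassily,fv18}. Parities and modular sums of the data are a known way to defeat leave-one-out estimates~\cite{kr,bb}. The polynomial design is that of~\cite{ks,nw}, and the rank bound in Lemma~\ref{lem:rank} is due to Guo, Kopparty and Sudan~\cite{gks}.

\section{Stability-Based Analysis of Tuned Attacks}

We first define the four classes of Table~\ref{tab} and then bound the advantage in each.

\subsection{Two Kinds of Access}

\begin{definition}[One score]
The model exposes a $\beta$-stable score $s_D(x)$. Each record has public features $z=z(x)$, and the score has density at most $Q$ conditionally on $z(X)$. The tests are
\begin{equation}\label{eq:test}
A_{a,t}(x)=\tfrac12+a(z)\Big(\I\{s_D(x)\le t(z)\}-\tfrac12\Big),\qquad |a|\le1.
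\end{equation}
\begin{itemize}
\item In the class $\Gl$, the threshold is a fixed constant $\tau$, and $a$ ranges over the functions bounded by $1$ in a vector space of dimension at most $d$.
\item In the class $\Gf$, the family is any set of at most $2^d$ pairs $(a,t)$.
\end{itemize}
\end{definition}

With $a\equiv1$, the test~\eqref{eq:test} is a threshold attack with a per-record threshold. In general it follows that attack with probability $(1+a)/2$ and reverses it otherwise.

\begin{definition}[Many scores]
The model exposes a vector $e_D(x)\in\R^K$. For every $\lambda$ in a set $\Lambda\subset\R^K$, the weighted loss $\langle\lambda,e_D\rangle$ is $\beta$-stable and has density at most $Q$.
\begin{itemize}
\item In the class $\Dl$, we have $K=d$, the weighted losses lie in $[0,1]$, and the tests are $A_\lambda=1-\langle\lambda,e_D\rangle$ for $\lambda\in\Lambda$.
\item In the class $\Df$, $K$ is arbitrary, and the family is any set of at most $2^d$ tests $\I\{\langle\lambda,e_D\rangle\le\tau\}$ with $\lambda\in\Lambda$ and $\tau\in\R$.
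\end{itemize}
\end{definition}

The test $A_\lambda$ is the bounded-loss attack of~\cite{yeom}, that is, a threshold attack with a uniformly random threshold. We assume stability for each weighting because it does not pass from one weighting to another, contrary to Property~2 of~\cite{sebag}. For instance, the error vectors $(2,0)$ and $(0,1)$ have equal loss under the weights $(1,2)$ but different sums.

In all four classes, each fixed test has advantage at most $2\gamma$, by the resampling argument above.

\subsection{Upper Bounds on the Advantage}

The next theorem does not assume privacy, and it covers even an attacker who selects the test with knowledge of $D$.

\begin{theorem}[Advantage of tuned attacks]\label{thm:upper}
For all $d,m\ge1$,
\[
\E\sup_{A\in\mathcal A}\gap(A)\;\le\;2\sqrt{\frac dm}+
\begin{cases}
20\,\gamma d^{1/4}&\text{in }\Gl,\\
8\,(\gamma d^{1/2})^{1/3}&\text{in }\Gf,\\
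8\,\gamma d^{1/2}&\text{in }\Dl,\\
8\,(\gamma d)^{1/3}&\text{in }\Df.
\end{cases}
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:lin} treats the linear classes, and Appendix~\ref{app:fin} the finite ones.
\end{proof}

\section{Private Learners That Attain the Exponents}

The construction has three parts. We attach a private state to a set system and show how to select a test from public data. We then turn the state into one score or into many. Finally, we choose the set system.

\subsection{A Parity-Check Learner}

\begin{definition}[Design]
An \emph{$(r,\omega)$-design} is a collection $\mathcal B$ of subsets, called blocks, of a set of $M$ identifiers, such that:
\begin{itemize}
\item every identifier lies in exactly $r$ blocks;
\item two distinct identifiers share at most $\omega$ blocks;
\item for every identifier $j$, each block through $j$ contains an identifier that lies in no other block through $j$.
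\end{itemize}
Its \emph{rank} is the rank of its incidence matrix over $\F_2$.
\end{definition}

A record is a pair $x=(j,\xi)$. Under $\mathcal P$, the identifier $j$ is uniform and $\xi$ is independent and uniform on $[0,1]$. Let $\mu_j=1$ if $j$ occurs in $D$, and $\mu_j=-1$ otherwise. The seed consists of independent signs $\rho_j$ of mean $\kappa$ and $y_j$ of mean $0$. The learner computes
\[
b_j=\mu_j\rho_j,\qquad u_c=\prod_{j\in c}y_jb_j\quad(c\in\mathcal B).
\]
The \emph{state} $u$ lies in a fixed set $\mathcal U\subset\{\pm1\}^{\mathcal B}$ of size $2^{\mathrm{rank}}$. The $r$ signs $b_ju_c$ with $c\ni j$ are the \emph{votes} of $j$. The scores of a record will depend on $D$ only through its votes.

\begin{property}[Privacy and stability of the votes]\label{prop}
\leavevmode
\begin{enumerate}
\item[(i)] The pair $(b,u)$ is $\varepsilon$-DP.
\item[(ii)] For every seed, removing a record changes at most $\omega$ votes of each identifier.
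\item[(iii)] The state $u$ is independent of $(D,\rho)$. For each $j$, the signs $(u_c)_{c\ni j}$ are independent and uniform.
\end{enumerate}
\end{property}

\begin{proof}
Removing a record changes at most one $\mu_j$. The vector $b$ is randomized response with likelihood ratio $(1+\kappa)/(1-\kappa)=e^\varepsilon$, and $u$ is a randomized function of $b$. This proves (i).

If $b_j$ flips, then $u_c$ flips exactly when $c\ni j$. Both factors of each vote of $j$ flip, so these votes do not change. The votes of another identifier change only in the blocks it shares with $j$. This proves (ii).

Given $(D,\rho)$, the signs $y_jb_j$ are independent and uniform. By the last condition on the design, each $u_c$ with $c\ni j$ has a factor that appears in none of the others. This proves (iii).
\end{proof}

\subsection{Selecting a Test from Public Data}

Consider tests $(A_v)_{v\in\mathcal U}$ whose value at $(j,\xi)$ is a function of $(v,u,j,\xi,b_j)$. Let $\alpha_v^\pm$ be the average of this function over $(j,\xi)\sim\mathcal P$ when its last argument is set to $\pm1$. These averages depend on $u$. We call the family \emph{balanced} if $\alpha_v^++\alpha_v^-$ does not depend on $v$. Its \emph{signal} is $\Delta=\E[\alpha_u^+-\alpha_u^-]$.

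\begin{lemma}[Black-box selection]\label{lem:select}
Let the design have rank at most $d$, and let the family be balanced. Suppose the attacker queries the model on $m$ fresh records from $\mathcal P$ and picks the test with the smallest average on them. Then
\[
\ADV\ge\kappa\Delta-6\Big(\sqrt{d/m}+2m/M\Big).
\]
\end{lemma}

\begin{proof}
Condition on $u$, which is independent of $\rho$ and of all records. List the $m$ training records, then the $m$ public records, then $X$. Call a record repeated if its identifier appears earlier in the list. Each record is repeated with probability at most $2m/M$.

Give each record a sign $b^\circ$. If the record is not repeated, let $b^\circ=b_j$; this is $\rho_j$ for a training record and $-\rho_j$ for any other. If it is repeated, draw $b^\circ$ afresh, with mean $\kappa$ for a training record and $-\kappa$ for any other. The triples $(j,\xi,b^\circ)$ are then independent, with independent components. Evaluated on these triples, $A_v$ has mean
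\[
T_v=\tfrac12(\alpha_v^++\alpha_v^-)+\tfrac\kappa2(\alpha_v^+-\alpha_v^-),\qquad
N_v=\tfrac12(\alpha_v^++\alpha_v^-)-\tfrac\kappa2(\alpha_v^+-\alpha_v^-)
\]
on training records and on other records, respectively.

Let $\hat T_v$ and $\hat N_v$ be the actual averages on the training and public records, and let $R=\sqrt{d/m}+2m/M$. Hoeffding's lemma bounds the expected maximal deviation of $2^d$ averages of independent $[0,1]$-valued variables by $\sqrt{\log(2^{d+1})/(2m)}\le\sqrt{d/m}$. Accounting for repeated records gives
\[
\E\max_v|\hat T_v-T_v|\le R,\qquad \E\max_v|\hat N_v-N_v|\le R.
\]
The selected index $\hat v$ therefore satisfies $\E N_{\hat v}\le N_u+2R$. Since $T_v+N_v$ is constant, also $\E T_{\hat v}\ge T_u-2R$. The true positive rate is thus $\E\hat T_{\hat v}\ge T_u-3R$. The triple of $X$ is independent of $\hat v$, so the false positive rate is at most $\E N_{\hat v}+2m/M\le N_u+3R$. Subtract, and average over $u$.
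\end{proof}

\subsection{Model-Specific Constructions}

For $v\in\mathcal U$, write $S_v(j)=\sum_{c\ni j}v_c$.

\begin{lemma}[One score]\label{lem:one}
Let $z(j,\xi)=j$ and
\[
s_D(j,\xi)=\xi-\frac12-\frac{\gamma}{2\omega}\,b_jS_u(j).
\]
This score is $\gamma$-stable and has conditional density at most $1$. There are two balanced families of tests $A_{a_v,0}$:
\begin{enumerate}
\item[(a)] one with signal $\Delta\ge1-(1+\omega/\gamma)/\sqrt r$;
\item[(b)] one in which every $a_v$ is a linear combination of block indicators, with signal
\[
\Delta\ge\frac{\min\{1,\gamma\sqrt r/(2\omega)\}}{16\sqrt{2\log(32M)}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $b_jS_u(j)$ is the sum of the votes of $j$, so stability follows from Property~\ref{prop}(ii). The density bound comes from $\xi$. Let $[\,\cdot\,]$ denote clipping to $[-1,1]$. Averaged over $\xi$, the test $A_{a_v,0}$ equals $\frac12+\frac12 b_j\,a_v(j)\,[\gamma S_u(j)/\omega]$. Hence, for any choice of the functions $a_v$,
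\[
\alpha_v^++\alpha_v^-=1,\qquad
\alpha_u^+-\alpha_u^-=\frac1M\sum_j a_u(j)\,[\gamma S_u(j)/\omega].
\]
By Property~\ref{prop}(iii), each $S_u(j)$ is a sum of $r$ independent uniform signs.

For (a), take $a_v=\operatorname{sign}S_v$. The $j$-th term is nonnegative, and it equals $1$ unless $|S_u(j)|<\omega/\gamma$. This range contains at most $1+\omega/\gamma$ possible values of $S_u(j)$, each of probability at most $1/\sqrt r$.

For (b), let $B=\sqrt{2r\log(32M)}$. Take $a_v=S_v/B$ if $\max_j|S_v(j)|\le B$, and $a_v=0$ otherwise. All terms are again nonnegative. Hoeffding's inequality gives $\max_j|S_u(j)|>B$ with probability at most $1/16$. Since $\E S_u(j)^4\le3r^2$, the Paley--Zygmund inequality gives $|S_u(j)|\ge\sqrt r/2$ with probability at least $3/16$. With probability at least $1/8$, the $j$-th term is therefore at least $\frac{\sqrt r}{2B}\min\{1,\gamma\sqrt r/(2\omega)\}$.
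\end{proof}

\begin{lemma}[Many scores]\label{lem:many}
Let $K=2|\mathcal B|+1$, $\Lambda=[1,2]^K$ and $g=\min\{1,\gamma r/\omega\}$. Let $e_D(j,\xi)$ have the coordinates
\[
e_0=\frac\xi4,\qquad e_{c,w}=\frac{g}{4r}\,\I\{j\in c,\ b_ju_c=-w\}\quad(c\in\mathcal B,\ w=\pm1).
\]
Every weighted loss lies in $[0,1]$, is $(\gamma/4)$-stable and has density at most $4$. There is a balanced family of tests $\I\{\langle\lambda,e_D\rangle\le\tau\}$ with signal $g$, and a balanced family of tests $A_\lambda$ with signal $g/4$.
\end{lemma}

\begin{proof}
Exactly one of $e_{c,1}$ and $e_{c,-1}$ is nonzero for each $c\ni j$, so a weighted loss is at most $1/2+g/2\le1$. Changing a vote changes it by at most $g/(4r)$, so it is stable with constant $\omega g/(4r)\le\gamma/4$. The density bound comes from $\lambda_0\xi/4$.

Let $\lambda^v$ put weight $2$ on the coordinates $(c,v_c)$ and weight $1$ on all others. If $p$ is the fraction of blocks $c\ni j$ with $v_c=u_c$, then
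\[
4\langle\lambda^v,e_D(j,\xi)\rangle=\xi+g+
\begin{cases}g(1-p)&\text{if }b_j=1,\\ gp&\text{if }b_j=-1.\end{cases}
\]
With $\tau=(1+g)/4$, the threshold test has means $1-g(1-p)$ and $1-gp$ in these two cases. Their sum is constant. Their difference is $g$ when $v=u$, since then $p=1$. For $A_{\lambda^v}$ the sum is also constant, and the difference at $v=u$ is $g/4$.
\end{proof}

For the tests $A_{\lambda^v}$, the selection rule simply maximizes the weighted loss on public data. The scores can be realized by the two model types. Any real function is a logit. For a scalar image equal to $0$ with label $x$, the conditional denoiser $\epsilon(x_\sigma,\sigma_k,x)=x_\sigma/\sigma_k+\sqrt{e_k(x)}$ has error exactly $e_k(x)$ at noise level $\sigma_k$.

\paragraph{Why the gap is quadratic.}
Stability lets each vote move a score by about $\gamma/\omega$. A single score adds the $r$ votes before the attacker sees them. Their signs are random, so the sum has size $\sqrt r$. With many scores, the attacker can align the signs before adding, and the sum has size $r$.

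\subsection{Two Choices of Design}

A linear attacker needs about one parameter per block, so we first use a design with few blocks.

\begin{theorem}[Linear families]\label{thm:lin}
Let $9\le d\le m$, let $\gamma,\varepsilon>0$, and put $L=\log m/\log d$. There are $\varepsilon$-DP learners with $Q\beta\le\gamma$, and attackers who only query $m$ public records, such that
\begin{align*}
\ADV&\ge\frac{\kappa}{51\sqrt{\log m}}\min\Big\{1,\frac{\gamma d^{1/4}}{40L}\Big\}-18\sqrt{\frac dm}&&\text{in }\Gl,\\
\ADV&\ge\frac{\kappa}{4}\min\Big\{1,\frac{\gamma d^{1/2}}{40L}\Big\}-18\sqrt{\frac dm}&&\text{in }\Dl,\text{ with }\Lambda=[1,2]^d.
\end{align*}
On the second learner, a deterministic threshold on the tuned weighted loss attains the second bound with $\kappa$ in place of $\kappa/4$.
\end{theorem}

\begin{proof}
Let $q\ge2$ be the largest power of two with $2q^2+1\le d$. Then $d\le8q^2\le q^5$, so $q\ge\sqrt d/3$. Set $\omega=\lceil2\log m/\log q\rceil\le11L$.

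The identifiers are the polynomials of degree at most $\omega$ over $\F_q$. The blocks are the $q^2$ sets $\{f:f(a)=a'\}$ for $a,a'\in\F_q$. Each $f$ lies in $r=q$ blocks, and two distinct polynomials share at most $\omega$. The polynomial $f(T)+T-a$ agrees with $f$ only at $a$, so this is a design. Its rank is at most $q^2\le d$, and $M=q^{\omega+1}$ satisfies $m^2\le M\le m^2q^2\le m^3$.

The error term in Lemma~\ref{lem:select} is thus at most $18\sqrt{d/m}$. Moreover,
\[
\frac{\gamma\sqrt r}{2\omega}\ge\frac{\gamma d^{1/4}}{40L},\qquad
\frac{\gamma r}{\omega}\ge\frac{\gamma d^{1/2}}{40L},\qquad
16\sqrt{2\log(32M)}\le51\sqrt{\log m}.
\]
Apply Lemmas~\ref{lem:one}(b) and~\ref{lem:many}, padding $e_D$ with zeros up to $K=d$.
\end{proof}

Fix $\varepsilon$, let $m$ be polynomial in $d$, and suppose that the stability term dominates the sampling term. Theorems~\ref{thm:upper} and~\ref{thm:lin} then determine the worst-case advantage up to a constant factor in $\Dl$, and up to a factor $O(\sqrt{\log m})$ in $\Gl$.

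An attacker with an arbitrary family pays only for the rank of the design, which can be far smaller than the number of blocks.

\begin{lemma}[Rank of the lines~\cite{gks}]\label{lem:rank}
For each $n\ge2$ there is $c_n\in(0,1/2)$ with the following property. If $q$ is a power of two and $M=q^n$, the incidence matrix of the points and affine lines of $\F_q^n$ has rank at most $2M^{1-2c_n}$ over $\F_2$.
\end{lemma}

\begin{proof}
For completeness, a proof is given in Appendix~\ref{app:rank}.
\end{proof}

\begin{theorem}[Finite families]\label{thm:fin}
Fix $n\ge2$ and $\varepsilon>0$. There is a sequence of pairs $(d,m)$ with $d\to\infty$ and $d/m\le2d^{-c_n}$, along which there are $\varepsilon$-DP learners, and attackers who only query $m$ public records, with $\ADV\ge\kappa-o(1)$ in each of these settings:
\begin{itemize}
\item in $\Gf$, with $\gamma=d^{-1/2+1/n}$;
\item in $\Df$, with $\gamma=d^{-1+1/n}$ and $K\le d^4+1$.
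\end{itemize}
\end{theorem}

\begin{proof}
Take the points of $\F_q^n$ as identifiers and the lines as blocks, and let $q\to\infty$ through powers of two. This is a design with $\omega=1$ and $r=(q^n-1)/(q-1)\ge M^{1-1/n}$. Let $d$ be its rank and let $m=\lceil M^{1-c_n}\rceil$. The lines through a point are linearly independent, so $r\le d\le M$. By Lemma~\ref{lem:rank}, $d/m\le2M^{-c_n}\le2d^{-c_n}$. Also $m/M\to0$, so the error term in Lemma~\ref{lem:select} tends to zero.

We have $r\ge d^{1-1/n}$. In the first setting, $\gamma\sqrt r\ge d^{1/(2n)}\to\infty$, so the signal in Lemma~\ref{lem:one}(a) tends to $1$. In the second, $\gamma r\ge1$, so Lemma~\ref{lem:many} gives signal $1$, with $K\le M^2+1\le d^4+1$.
\end{proof}

Call an exponent $\alpha\ge0$ \emph{admissible} for a class if there are constants $C,c>0$ such that $\ADV\le C(\gamma d^\alpha+d/m)^c$ for all instances of the class.

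\begin{corollary}[Optimal exponents]\label{cor}
The least admissible exponents for $\Gl$, $\Gf$, $\Dl$ and $\Df$ are $1/4$, $1/2$, $1/2$ and $1$, respectively. They are unchanged if the learner must be $\varepsilon$-DP for a fixed $\varepsilon>0$ and the attacker may only query public records.
\end{corollary}

\begin{proof}
These exponents are admissible by Theorem~\ref{thm:upper}. Consider a smaller $\alpha$. For the linear classes, use Theorem~\ref{thm:lin} with $m=d^2$, and with $\gamma=d^{-1/4}$ or $\gamma=d^{-1/2}$. For the finite classes, use Theorem~\ref{thm:fin} with $n$ large. In each case $\gamma d^\alpha+d/m$ decays as a power of $d$, while the advantage is at least of order $1/\sqrt{\log d}$.
\end{proof}

\section{Conclusion}

A stability guarantee for each fixed attack extends to tuned attacks only at a polynomial cost in the number of tuned parameters. The cost for reweighting many scores is the square of the cost for calibrating one, and a fixed privacy budget changes neither exponent.

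These results describe what stability, bounded density and privacy can certify. The examples are not networks trained by DP-SGD, so they do not explain any particular experiment. The gap is one of access: a discriminator queried at several transformations of a record also exposes many scores. The linear examples exceed the sampling term only when $\gamma\gg m^{-1/2}$.

Three quantitative questions remain open. We do not know whether the cube roots in Theorem~\ref{thm:upper} can be removed altogether. Theorem~\ref{thm:fin} takes $m$ to be a power of $d$ slightly above the first, and the exponents for finite families might be smaller if $m$ is required to be much larger. Finally, for deterministic thresholds on $K$ weights of bounded precision, our results place the exponent of $K$ only between $1/2$ and $1$.

\begin{thebibliography}{99}
\small
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
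\bibitem{bertran} M. Bertran, S. Tang, M. Kearns, J. Morgenstern, A. Roth and Z. S. Wu. Scalable membership inference attacks via quantile regression. NeurIPS, 2023.
\bibitem{bb} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 2023.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
\bibitem{carlini} N. Carlini, S. Chien, M. Nasr, S. Song, A. Terzis and F. Tram\`er. Membership inference attacks from first principles. IEEE S\&P, 2022.
\bibitem{dew} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem{fv18} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
\bibitem{fv19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
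\bibitem{foster} D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.
\bibitem{gks} A. Guo, S. Kopparty and M. Sudan. New affine-invariant codes from lifting. ITCS, 2013.
\bibitem{joseph} M. Joseph and Y. Hoshen. Difficulty calibration across time for membership inference in diffusion models. arXiv:2610.40616, 2026.
\bibitem{ks} W. Kautz and R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 1964.
\bibitem{kr} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 1999.
\bibitem{mahyar} A. Mahyar, M. Shafieinejad, Y. Liu and X. He. FERMI: Exploiting relations for membership inference against tabular diffusion models. arXiv:2605.11527, 2026.
\bibitem{nn} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
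\bibitem{nn2} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{nw} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 1994.
\bibitem{rw} W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics}, 1978.
\bibitem{sebag} I. Sebag, J.-Y. Franceschi, A. Rakotomamonjy, A. Allauzen and J. Atif. On the MIA vulnerability gap between private GANs and diffusion models. arXiv:2509.03341, 2025.
\bibitem{yeom} S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. CSF, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper} for Linear Families}\label{app:lin}

Fix the seed and a dummy record. A superscript $i$ means that $X_i$ is replaced by the dummy before training, and a superscript $ik$ means that both $X_i$ and $X_k$ are. Each replacement moves a $\beta$-stable score by at most $2\beta$.

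Let $\phi=\phi_D$ map records to a Euclidean space, with $\E_X|\phi_D(X)|^2\le d$ for every $D$. Set
\[
g_i=\phi^i(X_i)-\E_X\phi^i(X),\qquad g_i^k=\phi^{ik}(X_i)-\E_X\phi^{ik}(X),\qquad \bar g=\frac1m\sum_i g_i.
\]
For $i\ne k$, the vectors $g_i$ and $g_i^k$ have mean zero in $X_i$, while $g_k^i$ does not depend on $X_i$. The same holds with $i$ and $k$ exchanged. Hence $\E\langle g_i,g_k\rangle=\E\langle g_i-g_i^k,\,g_k-g_k^i\rangle$, and
\begin{equation}\label{eq:second}
\E|\bar g|^2\le\frac dm+\max_{i\ne k}\E\big|\langle g_i-g_i^k,\,g_k-g_k^i\rangle\big|.
\end{equation}

\paragraph{The class $\Dl$.}
On the span of the values of the maps $e_D$, the formula $\|y\|=\sup_{\lambda\in\Lambda}|\langle\lambda,y\rangle|$ defines a seminorm. Pass to the quotient by its null space, which has dimension at most $d$. John's theorem gives a Euclidean norm with $\|y\|\le|y|\le\sqrt d\,\|y\|$.

Take $\phi=e_D$. Then $|\phi|^2\le d$ and $|g_i-g_i^k|\le4\beta\sqrt d$. Replacing $\phi$ by $\phi^i$ in the $i$-th term of the gap shows that $\sup_\lambda\gap(A_\lambda)\le4\beta+|\bar g|$. By~\eqref{eq:second}, the expectation is at most $4\beta+\sqrt{d/m}+4\beta\sqrt d$. A density on $[0,1]$ forces $Q\ge1$, so $\beta\le\gamma$ and the bound follows.

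\paragraph{The class $\Gl$.}
Let $\zeta(x)$ list an $L^2(\mathcal P)$-orthonormal basis of the vector space containing the functions $a$. It is a function of $z(x)$. For independent $X$ and $X'$,
\[
\E|\zeta(X)|^2\le d,\qquad \E\langle\zeta(X),\zeta(X')\rangle^2\le d.
\]
Outside a common null set, each allowed $a$ equals $\langle\theta,\zeta\rangle$ with $|\theta|\le1$. Take $\phi=(\I\{s_D\le\tau\}-\frac12)\zeta$. Let $h_i=\phi(X_i)-\phi^i(X_i)$, and let $\bar h$ be the average of the $h_i$. The events $\{s_D(X)\le\tau\}$ and $\{s^i(X)\le\tau\}$ differ with probability at most $4\gamma$. Therefore
\begin{equation}\label{eq:split}
\sup_a\gap(A_{a,\tau})\le|\bar g|+|\bar h|+4\gamma.
\end{equation}

Fix $i\ne k$ and condition on the other training records. For $p>0$, the set $N_p=\{x:|s^{ik}(x)-\tau|\le p\beta\}$ is now fixed, and it has probability at most $2p\gamma$ given $z(X)$. Consequently
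\begin{equation}\label{eq:band}
\E\Big[\,|\langle\zeta(X),\zeta(X')\rangle|\;\I\{X,X'\in N_p\}\Big]\le(2p\gamma)^2\,\E|\langle\zeta(X),\zeta(X')\rangle|\le4p^2\gamma^2\sqrt d.
\end{equation}

The function $\phi^i-\phi^{ik}$ is $\zeta$ times a scalar function bounded in absolute value by the indicator of $N_2$. So is $\phi^k-\phi^{ik}$. The inner product in~\eqref{eq:second} thus expands into four terms, each bounded in expectation by~\eqref{eq:band} with $p=2$. Hence $\E|\bar g|^2\le d/m+64\gamma^2\sqrt d$.

Likewise, $h_i$ is $\zeta(X_i)$ times a scalar bounded by $\I\{X_i\in N_4\}$, because both $s_D$ and $s^i$ are within $4\beta$ of $s^{ik}$. The same holds for $h_k$. Using~\eqref{eq:band} with $p=4$ gives $\E|\bar h|^2\le d/m+64\gamma^2\sqrt d$. The expectation of~\eqref{eq:split} is therefore at most $2\sqrt{d/m}+16\gamma d^{1/4}+4\gamma$. \qed

\section{Proof of Theorem~\ref{thm:upper} for Finite Families}\label{app:fin}

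We select a nearly best test by a random rule that barely depends on any one record. With a single score, replacing a record perturbs all the tests through one short vector in a Hilbert space, and Gaussian noise can hide that vector. This is the source of the improvement from $d$ to $\sqrt d$. The seed is fixed throughout.

\paragraph{Smoothing.}
For $h>0$, let
\[
\varphi(y)=\min\{1,\max\{0,1-y/h\}\},\qquad f(y)=\frac1h\int_0^h\varphi(y-y')\,dy'.
\]
Then $f$ is $(1/h)$-Lipschitz and $\I\{y\le0\}\le f(y)\le\I\{y\le2h\}$. In $\Df$, replace each test by $\tilde A=f(\langle\lambda,e_D\rangle-\tau)$. In $\Gf$, replace it by
\[
\tilde A=\tfrac12+a\,\big(f(s_D-\tilde t\,)-\tfrac12\big),\qquad \tilde t=t-2h\,\I\{a<0\}.
\]
In both cases $A\le\tilde A\le1$ and $\E_X[\tilde A-A]\le2Qh$. Thus $\gap(A)\le\gap(\tilde A)+2Qh$.

\paragraph{Symmetrization.}
Draw $2m$ independent records $X_i^\pm$ and a uniform $w\in\{\pm1\}^m$, and train on $(X_i^{w_i})_i$. With $\tilde A$ evaluated on this model, set
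\[
F_i(w,A)=\tilde A(X_i^+)-\tilde A(X_i^-)\in[-1,1],\qquad Z_w(A)=\frac1m\sum_iw_iF_i(w,A).
\]
The unused records form a fresh sample, so Jensen's inequality gives $\E\max_A\gap(\tilde A)\le\E\max_AZ_w(A)$. From now on, condition on the $2m$ records.

Let $w'$ differ from $w$ only in coordinate $i$. Then $|F_k(w,A)-F_k(w',A)|\le4\beta/h$ for all $k$, and
\begin{equation}\label{eq:flip}
Z_w(A)-Z_{w'}(A)=\frac1m\sum_kw_k\big(F_k(w,A)-F_k(w',A)\big)+\frac2m\,w_iF_i(w',A).
\end{equation}

\paragraph{Selection.}
Let $(W_A)_{A\in\mathcal A}$ be a centered Gaussian vector, independent of $w$, with variances at most $\nu^2$. For $\eta>0$, draw $A^*$ with probability proportional to $\exp(\eta(Z_w(A)+W_A))$. This distribution has entropy at most $d$, so the mean of $Z_w+W$ under it is within $d/\eta$ of the maximum. Moreover $\E\max_AW_A\le\nu\sqrt{2d}$, and $\E_W\max_A(Z_w(A)+W_A)\ge\max_AZ_w(A)$. Hence, for every $w$,
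\[
\max_AZ_w(A)\le\E[Z_w(A^*)\mid w]+\nu\sqrt{2d}+d/\eta.
\]
Suppose that flipping one coordinate of $w$ changes the law of $A^*$ by at most $\chi$ in total variation. Then flipping $w_i$ changes $\E[F_i(w,A^*)\mid w]$ by at most $2\chi+4\beta/h$. It follows that $\E[w_iF_i(w,A^*)]\le\chi+2\beta/h$. Altogether,
\begin{equation}\label{eq:master}
\E\max_A\gap(A)\le2Qh+\frac{2\beta}h+\chi+\nu\sqrt{2d}+\frac d\eta.
\end{equation}

We bound $\chi$ with two facts. First, changing each exponent of a softmax by at most $b$ changes its law by at most $b/2$ in total variation. Indeed, along the linear interpolation, the derivative of the probability of an event is the covariance of its indicator with the change. Second, by Pinsker's inequality, shifting $\mathcal N(0,\nu^2I)$ by a vector $V$ changes it by at most $\|V\|/(2\nu)$.

\paragraph{The class $\Df$.}
Take $\nu=0$. By~\eqref{eq:flip} and the first fact, we may take $\chi=\eta(2\beta/h+1/m)$. Let $R=(\gamma d)^{1/3}$, and assume $R\le1$, since the bound is otherwise trivial. Set $h=R/Q$, so that $\beta/h\le R^2/d$. Optimizing $\eta$ in~\eqref{eq:master} gives at most
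\[
2R+2R^2+2\sqrt{2R^2+d/m}\le8R+2\sqrt{d/m}.
\]

\paragraph{The class $\Gf$.}
For $t\in\R$, let $\psi_t$ be $h^{-1/2}$ times the indicator of $[t,t+h]$. It is a unit vector of $L^2(\R)$. For $s,s'\in\R$,
\[
f(s-t)-f(s'-t)=\langle V_{s,s'},\psi_t\rangle,\qquad V_{s,s'}=\frac{\varphi(s-\cdot)-\varphi(s'-\cdot)}{\sqrt h}.
\]
The vector $V_{s,s'}$ does not depend on $t$. Since $\|\varphi'\|_2=h^{-1/2}$, it has norm at most $|s-s'|/h$.

In $L^2(\R)^{2m}$, let $\Psi_A$ have one component $a(z)\psi_{\tilde t(z)}/\sqrt{2m}$ for each of the $2m$ records, where $z$ denotes the features of that record. Then $\|\Psi_A\|\le1$, and $\Psi_A$ does not depend on $w$. The sum in~\eqref{eq:flip} equals $\langle V,\Psi_A\rangle$, where the component of $V$ at $X_k^\pm$ is $\pm w_k\sqrt{2m}\,V_{s,s'}/m$, and $s,s'$ are the scores of that record under $w$ and $w'$. The vector $V$ is the same for all tests, and $\|V\|\le4\beta/h$.

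Take $W_A=\nu\langle G,\Psi_A\rangle$, with $G$ standard Gaussian on the span of the vectors $\Psi_A$. Passing from $w'$ to $w$ shifts $\nu G$ by the projection of $V$ on this span, and changes each exponent by at most a further $2\eta/m$. By the two facts, we may take
\[
\chi=\frac{2\beta}{h\nu}+\frac\eta m.
\]
Let $R=(\gamma\sqrt d)^{1/3}$, and again assume $R\le1$. Choose $h=R/Q$, $\nu=R/\sqrt d$ and $\eta=\sqrt{dm}$. Then~\eqref{eq:master} is at most
\[
2R+2R^2+2R+\sqrt2\,R+2\sqrt{d/m}\le8R+2\sqrt{d/m}.
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Rank does not change under field extension, so we work over $\F_q$. The kernel of the incidence matrix consists of the functions $\F_q^n\to\F_q$ that sum to zero on every line. The $M$ monomials $x_1^{k_1}\cdots x_n^{k_n}$ with $0\le k_i<q$ form a basis of all functions. We show that most of them lie in the kernel.

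Write $q=2^s$ and $l=\lceil\log_2n\rceil$. Among the binary positions $0,\dots,s-1$, choose $\lfloor s/(l+1)\rfloor$ disjoint windows of $l+1$ consecutive positions. Call a monomial good if there is a window $\{p,\dots,p+l\}$ in which all the digits of all the $k_i$ are zero.

Restrict a good monomial to a line $T\mapsto a+Tv$. In characteristic two, $(a_i+Tv_i)^{k_i}$ contains only powers $T^{k_i'}$ in which the nonzero binary digits of $k_i'$ are among those of $k_i$. Every power of $T$ in the restriction thus has an exponent $k=\sum_ik_i'\le n(q-1)$, where each $k_i'$ vanishes on the window. Since $\sum_i(k_i'\bmod2^p)<n2^p\le2^{p+l}$, digit $p+l$ of $k$ is zero.

The sum $\sum_{T\in\F_q}T^k$ vanishes unless $k=N(q-1)$ for an integer $N\ge1$. Here this would require $N\le n\le2^l$. Then $k\bmod q=q-N$ would have all its digits $l,\dots,s-1$ equal to one, including digit $p+l$. This is impossible, so every good monomial lies in the kernel.

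The rank is therefore at most the number of monomials that are not good, which is
\[
M\big(1-2^{-n(l+1)}\big)^{\lfloor s/(l+1)\rfloor}\le2M^{1-2c_n},\qquad
c_n=\frac{-\log_2\big(1-2^{-n(l+1)}\big)}{2n(l+1)}.
\]
This proves the lemma. \qed

\end{document}
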